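\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf When Irrationality Destroys All Pure Nash Equilibria:\\ A Prospect-Theoretic Classification for a\\ Quadratic Aggregative Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the aggregative game of Krishnan, Le Cadre and Bu\v si\'c, users buy a good in advance, settle the remainder at a random price, and pay a quadratic penalty for missing a collective target. Concave value functions ensure a pure Nash equilibrium, but prospect theory calls for S-shaped values and weighted probabilities. We ask which preferences guarantee a pure equilibrium for every choice of price risk, user-specific parameters and compact strategy intervals. For three or more users with continuous, strictly increasing value and weighting functions, exactly two kinds of population do. In the first, each user has an exponential or linear value function and sign-independent weights. In the second, each user has concave values on gains and on losses, subcertain weights, and enough loss aversion. One user of neither kind, for instance an S-shaped one, leaves some market without a pure equilibrium, even against a single rational opponent. We also show that, with three or more players, convexity and absence of wealth effects define the only two maximal classes of continuous, strictly monotone preferences that guarantee existence in this game.
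\end{abstract}

\section{Introduction}

A coordinator who steers users by prices needs to predict their response, and the usual prediction is a pure Nash equilibrium. Human users do not evaluate risk by its expectation. Prospect theory (PT) \cite{KT,TK} describes them through a value function, typically convex on losses and concave on gains, and through a weighting of probabilities.

Krishnan, Le Cadre and Bu\v si\'c \cite{KLB} study an aggregative game in which a concave value function is applied to each player's whole outcome. They show that most equilibria of the risk-neutral game vanish under strict concavity, and observe that strict convexity has the same effect. In the concave case, other equilibria take their place. We ask for which preferences \emph{all} equilibria can vanish. The risk-neutral game has two independent reasons to possess an equilibrium: it is concave, and it has a potential. We prove that, with three or more players, existence is guaranteed only if one of these reasons survives, and it must be the same one for every player.

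\textit{Literature Review}: Existence in \cite{KLB} concerns concave value functions without probability weighting. The sequels \cite{KLB2,KMLB} allow weighting, and \cite{KMLB} allows non-concave values, but they keep the collective term outside the value function, so that a potential always exists. For non-concave PT games, \cite{Foch} establishes the existence of a weaker, local kind of equilibrium. For finite games with randomization, see \cite{Keskin,PA}.

The closest precedent for our question is due to Harks and Klimm \cite{HK}. They show that, among continuous costs, only affine or exponential ones guarantee pure equilibria in weighted congestion games. Recently, \cite[Proposition 5.3]{ICS} tied additive evaluations of risk to existence in a class of finite games with complementarities. Here strategy sets are intervals and outcomes have a prescribed form, so payoff tables cannot be chosen freely, and a second class appears. Like \cite{BEJKT}, we study wealth effects by freezing the utility level. In their competitive setting, existence in all frozen economies implies existence in the original one. In our game every frozen game has an equilibrium, and the original may still have none.

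Several single-agent ingredients are classical. Exponential utility characterizes the absence of wealth effects \cite{Pratt}, convex preferences force concave utility \cite{WY}, and nonadditive weights create a kink at the riskless position \cite{DW}. A condition like (C2) below appears in \cite{SZ}. We prove the versions that we need.

\textit{Our Contributions}:
\begin{enumerate}
\item For $N\ge3$, we determine all PT populations that have a pure equilibrium for all parameters of the game of \cite{KLB} (Theorem~\ref{thm:main}). Value and weighting functions need only be continuous and strictly increasing, and they may differ between players.
\item For $N\ge2$, we show that one player outside the two resulting classes suffices for nonexistence in some market, whoever the others are (Theorem~\ref{thm:one}).
\item For $N\ge3$ and a fixed price risk, we find the two maximal classes of continuous, strictly monotone preferences that guarantee existence (Corollary~\ref{cor:classes}).
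\end{enumerate}

\textit{Notation}: Equilibrium always means pure Nash equilibrium. Intervals have positive length. A subset of $\R$ \emph{straddles} $\theta$ if it has points strictly on both sides of $\theta$. One-sided derivatives at zero are written $v'(0\pm)$.

\section{Overview of Prospect Theory}

A \emph{type} is a triple $(v,\pi^+,\pi^-)$. The value function $v:\R\to\R$ is continuous and strictly increasing, with $v(0)=0$. The weighting functions $\pi^\pm$ are increasing homeomorphisms of $[0,1]$. Consider outcomes $z_1\ge\dots\ge z_M$ with probabilities $q_k>0$, and put $Q_k=q_1+\dots+q_k$ and $\omega_k^\pm=\pi^\pm(Q_k)-\pi^\pm(Q_{k-1})$. The prospect is worth
\begin{equation}\label{eq:W}
W=\sum_{k=1}^M h_k(z_k),\qquad
h_k(z)=\begin{cases}\omega_k^+v(z),&z\ge0,\\ \omega_k^-v(z),&z<0.\end{cases}
\end{equation}
This quantity is continuous and strictly increasing in the outcomes. It does not change when a state is split into two states with the same outcome.

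The model described in \cite[Section 2]{KLB} has $\pi^+=\pi^-$. Cumulative PT \cite{TK}, which accumulates losses from the worst outcome with a function $w^-$, corresponds to $\pi^-(q)=1-w^-(1-q)$. A player is \emph{rational} if $v$ and $\pi^\pm$ are identity maps.

\begin{defn}
A type is \emph{exponential} if $\pi^+=\pi^-$ and $v$ is a positive multiple of $z$ or of $(1-e^{-\lambda z})/\lambda$, where $\lambda\ne0$ has either sign. A type is \emph{cautious} if
\begin{itemize}
\item[(C1)] $v$ is concave on $(-\infty,0]$ and on $[0,\infty)$;
\item[(C2)] $v'(0+)<\infty$, and $v'(0-)\pi^--v'(0+)\pi^+$ is nondecreasing;
\item[(C3)] $\pi(q)+\pi(1-q)\le1$ for all $q$, for both $\pi=\pi^+$ and $\pi=\pi^-$.
\end{itemize}
\end{defn}

Condition (C2) is a form of loss aversion. When $\pi^+=\pi^-$, conditions (C1) and (C2) together say that $v$ is concave. Condition (C3) is the weak form of the \emph{subcertainty} of \cite{KT}. An exponential type may have any weighting function.

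\section{Game Theoretic Framework}

\subsection{The Market Model}\label{sec:model}

A \emph{market} consists of a nonconstant random variable $\xi$ with finitely many values and, for each player $i=1,\dots,N$, numbers $a_i>0$ and $b_i\ge0$, a price $p_i$, a target $y_i$ and a compact interval $\mathcal X_i$. As in \cite{KLB}, player $i$ chooses $x_i\in\mathcal X_i$ and receives
$$
J_i=-a_i\Big(\frac1N\sum_j(x_j-y_j)\Big)^2+b_i-p_ix_i-(y_i-x_i)\xi .
$$
She maximizes $W_i(J_i)$. An equilibrium is a joint strategy from which no player gains by deviating.

We use the positions $d_i=x_i-y_i\in D_i=\mathcal X_i-y_i$. With $S=\sum_jd_j$, $\alpha_i=a_i/N^2$ and $w_i=b_i-p_iy_i$,
\begin{equation}\label{eq:J}
J_i=(w_i-\alpha_iS^2-p_id_i)+d_i\xi .
\end{equation}
We call the bracket the \emph{sure part} of the outcome. The parameters $\alpha_i>0$, $w_i$, $p_i$ and $D_i$ can be chosen freely. Indeed, adding one constant to $\xi$ and to all prices leaves \eqref{eq:J} unchanged and makes them positive. Large targets then give $b_i\ge0$ and $\mathcal X_i\subset(0,\infty)$.

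When the parameters and the endpoints of the $D_i$ converge, any limit of equilibria is an equilibrium. Hence nonexistence persists under small perturbations. For the same reason, it persists when we add players with $D_i=[-\epsilon,\epsilon]$ and $\epsilon$ small. It therefore suffices to build each counterexample with the least number of players stated.

\subsection{Indifference Curves and Demand}

Here and in Section~\ref{sec:general}, $\xi$ is fixed, and each $W_i$ is \emph{any} continuous function of the outcome vector that is strictly increasing in every coordinate. For a given player, let $V(m,d)=W(m+d\xi)$. Her indifference curves $e_c$, $c\in\R$, are defined by
$$V(e_c(d),d)=V(c,0).$$
Let $K=\max|\xi|$. By monotonicity, $e_c(d)$ is well defined, jointly continuous, strictly increasing in $c$ and $K$-Lipschitz in $d$, with $e_c(0)=c$.

\begin{defn}
The player is \emph{convex} if every $e_c$ is convex, that is, if $V$ is quasi-concave. She is \emph{wealth-neutral on an interval $I$} if $e_c-e_{c'}$ is constant on $I$ for all $c,c'$. Equivalently, the functions $V(\cdot,d)$, $d\in I$, are translates of one another. She is \emph{wealth-neutral} if this holds for $I=\R$.
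\end{defn}

For a compact interval $D$, her ordinary and compensated demands are
$$
B_D(m,p)=\argmax_{d\in D}V(m-pd,d),\qquad H_D(c,p)=\argmin_{d\in D}\,(e_c(d)+pd).
$$
Both have closed graphs. They coincide when $m=\min_D(e_c(d)+pd)$. For fixed $D$ and $p$, this relation between $c$ and $m$ is an increasing homeomorphism of $\R$. Adding two optimality inequalities gives
\begin{equation}\label{eq:law}
p'<p\quad\Longrightarrow\quad \min H_D(c,p')\ge\max H_D(c,p).
\end{equation}
In particular, $H_D(c,p)$ is a singleton for all but countably many $p$.

\section{The Game with Monotone Preferences: Existence and Vanishing of Equilibria}\label{sec:general}

\textit{Existence}: The two sufficient conditions come from standard arguments.

\begin{lem}\label{lem:exist}
If all players are convex, or all are wealth-neutral, an equilibrium exists.
\end{lem}
\begin{proof}
An upper level set of player $i$'s payoff consists of the $d_i$ at which her sure part, a concave function, is at least $e_{i,c}(d_i)$. In the first case this set is convex. A game with compact convex strategy sets and continuous payoffs, each quasi-concave in the player's own strategy, has an equilibrium \cite{Debreu}.

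In the second case $e_{i,c}=c+e_{i,0}$, so player $i$ maximizes $w_i-\alpha_iS^2-p_id_i-e_{i,0}(d_i)$. Any maximizer of the weighted potential \cite{MS}
$$-S^2-\sum_i\big(p_id_i+e_{i,0}(d_i)\big)/\alpha_i$$
is an equilibrium.
\end{proof}

\textit{Jumps in Demand}: The basic obstruction is a discontinuity in demand caused by wealth alone.

\begin{defn}
A player has a \emph{jump on $D$} if there are $p,\theta,m_1,m_2$ such that
$$B_D(m_1,p)\subset(-\infty,\theta),\qquad B_D(m_2,p)\subset(\theta,\infty),$$
and $\theta\notin B_D(m,p)$ for all $m$ between $m_1$ and $m_2$. Using $H_D$ in place of $B_D$ gives the same notion.
\end{defn}

\begin{lem}\label{lem:straddle}
Suppose there is no jump on $D$, and $\theta\notin H_D(c,p)$ for all $c$ in an interval $I$. If $H_D(c,p)$ straddles $\theta$ for one $c\in I$, it does so for all $c\in I$. The same holds for $B_D$.
\end{lem}
\begin{proof}
Suppose that $H_D(c_0,p)$ straddles $\theta$ and, say, $H_D(c_1,p)\subset(-\infty,\theta)$. Lower $p$ slightly. By compactness, demand still avoids $\theta$ between $c_0$ and $c_1$, and still lies to its left at $c_1$. By \eqref{eq:law}, it now lies to its right at $c_0$. This is a jump.
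\end{proof}

\textit{Vanishing Caused by One Player}: We first find a line in the plane of wealth and position that misses the graph of demand. A second player then confines the first to that line.

\begin{prop}\label{prop:jump}
Let $N\ge2$. If player 1 has a jump on $D$, then, whatever the other preferences, some market has no equilibrium. One can take $D_1=D$ and $0\in\operatorname{int}D_i$ for $i\ne1$.
\end{prop}
\begin{proof}
Let the jump occur across $\theta$ at price $p_0$. Measure wealth at $\theta$, by writing
$$f(m,p;d)=V_1(m-p(d-\theta),d),\qquad \hat B(m,p)=\argmax_{d\in D}f(m,p;d),$$
and shift $m_1,m_2$ accordingly. Let $I$ be the closed interval between them. By compactness, there are $\delta,\eta>0$ such that $\hat B(m,p)$ avoids $[\theta-\delta,\theta+\delta]$ whenever $m\in I$ and $|p-p_0|\le\eta$.

Let $F_-(m,p)$ and $F_+(m,p)$ be the maxima of $f$ over the points of $D$ with $d\le\theta-\delta$ and $d\ge\theta+\delta$, respectively. The difference $F_--F_+$ is continuous and strictly increasing in $p$, and it has the sign of $p$ for large $|p|$. Let $P(m)$ be its zero. If $p'>P(m)+|m'-m|/\delta$, then passing from $(m,P(m))$ to $(m',p')$ raises $F_-$ and lowers $F_+$, so $P(m')<p'$. Thus $P$ is Lipschitz.

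Since $P(m_1)<p_0<P(m_2)$, there is $m_*\in\operatorname{int}I$ such that $p_*=P(m_*)$ satisfies $|p_*-p_0|<\eta$, and $P'(m_*)$ exists and is nonzero. Choose $t$ with $tP'(m_*)<0$, and put $m(d)=m_*+t(d-\theta)$. If $|t|$ is small, then for every $d\in D$ we have $m(d)\in I$, and $p_*-P(m(d))$ has the sign of $d-\theta$. So for $d\ne\theta$, the set $\hat B(m(d),p_*)$ lies on the opposite side of $\theta$ from $d$. As it never contains $\theta$,
\begin{equation}\label{eq:miss}
d\notin\hat B(m(d),p_*)\qquad\text{for all }d\in D.
\end{equation}

For $n\ge1$, let $S_n=n\operatorname{sgn}t$ and $\Delta=S-S_n$. Give player 2 the parameters $\alpha_2=n$, $p_2=-2nS_n$ and $w_2=0$, and an interval whose interior contains $0$ and $S_n-D$. She can always achieve $\Delta=0$. Relative to that choice, any other choice changes her outcome by $-n\Delta^2+\Delta\xi$. Hence $|\Delta|\le K/n$ in equilibrium.

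Give player 1 the parameters
$$\alpha_1=\frac{t}{2S_n}>0,\qquad p_1=p_*-t,\qquad w_1=\alpha_1S_n^2+m_*+p_1\theta.$$
Suppose she holds $d$ in an equilibrium and deviates to $d'$. Her sure part becomes
$$
m(d)-p_*(d'-\theta)-t\Delta-\alpha_1(\Delta+d'-d)^2,
$$
where $\Delta$ is the equilibrium value. The last two terms tend to zero uniformly as $n\to\infty$. If equilibria existed for infinitely many $n$, a limit point of her positions would violate \eqref{eq:miss}.
\end{proof}

\textit{Vanishing Caused by Two Players}: The nonconvexity and the wealth effect need not belong to the same player.

\begin{lem}\label{lem:demands}
In each of the following statements, $D$ can be chosen with $0\in\operatorname{int}D$.
\begin{itemize}
\item[(a)] If a player is not convex, some $B_D(m,p)$ has exactly two points.
\item[(b)] If she is not wealth-neutral, there are $D,p,m,m'$ and $r<r'$ with $B_D(m,p)=\{r\}$ and $B_D(m',p)=\{r'\}$.
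\end{itemize}
\end{lem}
\begin{proof}
(a) Some $e_c$ differs from its convex envelope on some interval $[-R,R]$. Subtracting a suitable affine function from $e_c$, we obtain $g\ge0$ on $[-R,R]$ and points $a<b$ with $g(a)=g(b)=0$ and $g>0$ on $(a,b)$. By symmetry assume $b>0$, and fix $k\in(\max(a,0),b)$.

Choose $0<\epsilon<g(k)/(k-a)$ such that $g(d)-\epsilon d$ has a unique minimizer $l$ on $[-R,k]$. Then $l<k$, and the minimum is at least $-\epsilon k>g(b)-\epsilon b$. Let $u\in(k,b)$ be the first point at which the function returns to this minimum. Its minimizers on $D=[-R,u]$ are exactly $l$ and $u$.

(b) Some $e_c-e_{c'}$ is nonconstant, so it takes different values at two points $l<0<u$. Let $D=[l,u]$. The concave function $E_c(p)=\min_D(e_c(d)+pd)$ has the minimizer as its derivative wherever that minimizer is unique. The difference $E_c-E_{c'}$ equals $(e_c-e_{c'})(l)$ for $p>K$ and $(e_c-e_{c'})(u)$ for $p<-K$. So its derivative is nonzero on a set of positive measure. At some $p$, therefore, the two minimizers are unique and different.
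\end{proof}

\begin{thm}\label{thm:two}
Let $N\ge3$. If player 1 is not convex and player 2 is not wealth-neutral, then some market has no equilibrium. One can take $y_i\in\operatorname{int}\mathcal X_i$ for every $i$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:demands} gives $B_{D_1}(m_0,p_0)=\{l,u\}$ with $l<u$ for player 1, and $D_2,p,m,m',r,r'$ for player 2. Put
$$\theta=\frac{l+u}2,\qquad\rho=\frac{r+r'}2,\qquad t=\frac{m-m'}{u-l}\ne0,\qquad S_n=n\operatorname{sgn}t.$$
If player 1 has a jump on $D_1$, Proposition~\ref{prop:jump} applies. Otherwise, by Lemma~\ref{lem:straddle}, $B_{D_1}(\mu,p_0)$ straddles $\theta$ for all $\mu$ near $m_0$.

Give player 3 the interval $[-n,n]$, $\alpha_3=1$, $w_3=0$, and a price so extreme that $d_3=S_n$ is strictly best in every state against all $(d_1,d_2)$. Give player 2 the parameters $\alpha_2=t/(2S_n)$ and $p_2=p-t$. Give player 1 the parameters $\alpha_1=n^{-2}$ and $p_1=p_0-\tau_n$, where $\tau_n=2\alpha_1(S_n+\theta+\rho)$. For suitable $w_1$ and $w_2$, the sure parts of players 1 and 2 at $d_3=S_n$ are
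\begin{align*}
&m_0-\tau_n(d_2-\rho)-\alpha_1(d_1-\theta+d_2-\rho)^2-p_0d_1,\\
&m-t(d_1-l)-\alpha_2(d_1+d_2)^2-pd_2.
\end{align*}

Suppose that equilibria $(d_1^n,d_2^n,S_n)$ exist for infinitely many $n$. Pass to a subsequence along which $(d_1^n,d_2^n)$ converges. Since $\tau_n,\alpha_1,\alpha_2\to0$, the limit is $(l,r)$ or $(u,r')$.

Consider $(u,r')$. Write player 1's equilibrium sure part as $\mu_n-p_0d_1^n$, so that $\mu_n\to m_0$. Pick $d'_n\in B_{D_1}(\mu_n,p_0)$ to the left of $\theta$. Then $d_n'\to l$. Because $r'>\rho$, for large $n$ we have
$$(d'_n-\theta+d_2^n-\rho)^2<(d_1^n-\theta+d_2^n-\rho)^2.$$
Deviating to $d'_n$ therefore pays strictly more than $V_1(\mu_n-p_0d_n',d_n')$. By the choice of $d_n'$, the latter is at least her equilibrium payoff. This is a contradiction. The limit $(l,r)$ is excluded in the same way, with $d_n'\to u$.
\end{proof}

Together with Lemma~\ref{lem:exist}, this gives the following.

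\begin{cor}\label{cor:classes}
Fix $\xi$ and $N\ge3$, and let $\mathcal W$ be a set of continuous, strictly monotone preferences. Every market with risk $\xi$ and preferences drawn from $\mathcal W$, repetitions allowed, has an equilibrium if and only if all members of $\mathcal W$ are convex or all are wealth-neutral.
\end{cor}

\textit{Rigidity}: To treat one irrational player among rational ones, we need to know when a nonconvex player can avoid jumps. Call $[l,u]$ an \emph{arch} of a function if the function lies strictly above its chord on $(l,u)$. The \emph{slope} of the arch is the slope of this chord. Every continuous nonconvex function has an arch.

\begin{prop}\label{prop:rigid}
A player who has no jump on any interval is wealth-neutral on every arch of each of her indifference curves.
\end{prop}
\begin{proof}
\emph{Step 1: an arch persists unless it flattens completely.} Fix $D=[l,u]$ and $\sigma$, and write $H(c)=H_D(c,-\sigma)$. Let $A$ be the set of $c$ for which $D$ is an arch of $e_c$ with slope $\sigma$, that is, $H(c)=\{l,u\}$. We claim that if $c_1\in\overline A$ and $e_{c_1}$ is not affine on $D$, then $c_1\in\operatorname{int}A$.

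Some $\theta\in(l,u)$ lies outside $H(c_1)$, hence outside $H(c)$ for all $c$ in an open interval $I\ni c_1$. Pick $c_2\in I\cap A$. By Lemma~\ref{lem:straddle}, $H(c)$ straddles $\theta$ throughout $I$. Suppose that $H(c_3)$ contains a point $u'\in(\theta,u)$ for some $c_3\in I$. Throughout $I$, the demand on $[l,u']$ is $H(c)\cap[l,u']$. It straddles $\theta$ at $c_3$ and equals $\{l\}$ at $c_2$, contradicting Lemma~\ref{lem:straddle}. Points of $(l,\theta)$ are excluded likewise, so $I\subset A$.

\emph{Step 2: arches with a common endpoint.} Let $e$ be Lipschitz, with a right derivative $e'_+(a)$ that exceeds the slope of its chord on $[a,u]$. We claim that there are $b\in(a,u)$ and points $a_n>a$ with $a_n\to a$, such that $[a,b]$ and all $[a_n,b]$ are arches. Moreover, the slope of $[a,b]$ can be taken arbitrarily close to $e'_+(a)$.

The function $\phi(d)=(e(d)-e(a))/(d-a)$ is locally Lipschitz on $(a,u]$. It therefore maps the set where $\phi'$ vanishes or does not exist onto a null set. Choose $s\in(\phi(u),e'_+(a))$ outside this null set, and let $b$ be the first point with $\phi(b)=s$. Then $[a,b]$ is an arch with slope $s$. Also $\phi'(b)<0$, so $e'(b)<s$.

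Consequently $\chi(d)=(e(b)-e(d))/(b-d)$ extends continuously to $[a,b]$, with $\chi(a)=s$ and $\chi<s$ on $(a,b]$. Take $s_n\in(\chi(b),s)$ tending to $s$, and let $a_n$ be the last point with $\chi(a_n)=s_n$. Then $[a_n,b]$ is an arch and $a_n\to a$.

\emph{Step 3: no arch flattens.} Let $[l,u]$ be an arch of $e_{c_0}$ with slope $\sigma$. Choose $a\in(l,u)$ with $e_{c_0}'(a)>\sigma$. The chord on $[a,u]$ has slope below $\sigma$, so Step 2 gives an arch $[a,b]\subset(l,u)$ with slope $\sigma'>\sigma$. By Step 1, there is a largest open interval $I\ni c_0$ on which both arches persist with their slopes.

Suppose that $I$ has a finite endpoint $c_1$. The two chords of $e_{c_1}$ have different slopes, so $e_{c_1}$ is not affine on $[l,u]$. Hence the outer arch persists near $c_1$. By maximality of $I$ and Step 1, $e_{c_1}$ is affine on $[a,b]$, with slope $\sigma'$.

Now apply Step 2 to $e_{c_1}$ on $[a,u]$. It gives arches $[a,b']$ and $[a',b']$ with $a<a'<b$. By Step 1 their slopes stay constant near $c_1$. Thus
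$$e_c(a')-e_c(a)=\sigma'(a'-a)$$
for all $c$ near $c_1$. For $c\in I$, this contradicts the fact that $[a,b]$ is an arch with slope $\sigma'$. Hence $I=\R$.

\emph{Step 4: the curves are parallel.} Fix $c$ and let $\psi=e_c-e_{c_0}$. By Step 3, $\psi$ takes equal values at the two ends of every arch of $e_{c_0}$. Let $a\in(l,u)$ be a point where $\psi$ and $e_{c_0}$ are differentiable. The chord of $e_{c_0}$ on $[l,a]$ has greater slope than its chord on $[a,u]$. So $e'_{c_0}(a)$ is below the first slope or above the second. Step 2, or its mirror image, gives points $a_n\ne a$ tending to $a$ with $\psi(a_n)=\psi(a)$. Thus $\psi'=0$ almost everywhere on $[l,u]$. Being Lipschitz, $\psi$ is constant there.
\end{proof}

\section{The PT Game: Classification of Populations}

We return to preferences of the form \eqref{eq:W}, and let $\xi$ vary.

\begin{lem}\label{lem:cautious}
\begin{itemize}
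\item[(a)] A cautious type is convex for every $\xi$.
\item[(b)] A type violating (C1) or (C3) is nonconvex for some two-valued $\xi$.
\item[(c)] A type satisfying (C1) but not (C2) has a jump for some three-valued $\xi$.
\end{itemize}
\end{lem}
\begin{proof}
Order the values as $\xi_1>\dots>\xi_M$. Let $v$ be differentiable at $m\ne0$, and let $\pi$ be the weighting function for the sign of $m$. The ranking of the states reverses at $d=0$. Summation by parts shows that the right derivative of $d\mapsto V(m-pd,d)$ at $0$, minus the left derivative, equals
\begin{equation}\label{eq:kink}
v'(m)\sum_{k<M}\big[\pi(Q_k)+\pi(1-Q_k)-1\big](\xi_k-\xi_{k+1}).
\end{equation}

(a) By (C1) and (C2), every $h_k$ is concave, under either ranking. So $V$ is concave on each of the half-planes $d\ge0$ and $d\le0$. By (C3), the quantity \eqref{eq:kink} is nonpositive. Thus $d\mapsto V(m-pd,d)$ is concave for all $p$ and a dense set of $m$, hence for all $m$. It follows that $V$ is quasi-concave.

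(b) Suppose that the type is convex for every two-valued $\xi$. For such a $\xi$, every pair of outcomes has the form $m+d\xi$. For $I=[a,b]$, put
$$r(I)=\frac{v((a+b)/2)-v(a)}{v(b)-v(a)}.$$
Let $I$ and $I'$ be disjoint compact intervals, both of strict gains or both of strict losses. Choose the probabilities so that the prospect paying $(\max I,\min I')$ ties with the one paying $(\min I,\max I')$. Their midpoint is at least as good, which means that $r(I)+r(I')\ge1$.

If (C1) fails, some such $I$ has $r(I)<1/2$. Fix $I'=[a',b']$ as above, and apply the inequality to all its subintervals. On a uniform grid in $I'$ with mesh $\epsilon$, each increment of $v$ is then at most $\kappa=r(I)/(1-r(I))<1$ times the preceding one. Hence
$$v(b')-v(a')\le\frac{v(a'+\epsilon)-v(a')}{1-\kappa}\longrightarrow0\qquad(\epsilon\to0),$$
which is impossible. So (C1) holds, and $v$ has a positive derivative somewhere on each side of zero.

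If (C3) fails, then \eqref{eq:kink} is positive for some $m$ and some two-valued $\xi$. A suitable $p$ makes $d=0$ a strict local minimum of $V(m-pd,d)$. This contradicts quasi-concavity.

(c) Choose $0<Q_1<Q_2<1$ with $\omega_2^-v'(0-)<\omega_2^+v'(0+)$, where the right side may be infinite. Let $\xi$ take values $\xi_1>\xi_2=0>\xi_3$, with $v$ differentiable at $\xi_1$ and $\xi_3$. We have $v'(\xi_3)>0$ and $\xi_1v'(\xi_1)\le v(\xi_1)$. So for small $\xi_1$, the affine function
$$\Gamma(\beta)=\sum_{k=1,3}h_k'(\xi_k)(1-\beta\xi_k)$$
is nonconstant. Choose $\beta\ne0$ with $\omega_2^-v'(0-)<-\Gamma(\beta)<\omega_2^+v'(0+)$. For small $\epsilon$ and $|m|,|s|\le\epsilon$,
$$V(m+s,1-\beta s)=h_2(m+s)+\sum_{k=1,3}h_k\big(m+s+(1-\beta s)\xi_k\big).$$
The one-sided derivatives of a concave function are continuous at its points of differentiability. Hence, if $\epsilon$ is small enough, this expression strictly decreases in $s$ where $m+s<0$ and strictly increases where $m+s>0$.

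Its maximizers therefore lie in $\{-\epsilon,\epsilon\}$. The only maximizer is $s=\epsilon$ when $m=\epsilon$, and $s=-\epsilon$ when $m=-\epsilon$. In terms of $d=1-\beta s$, this is a jump across $\theta=1$ at price $1/\beta$.
\end{proof}

By a \emph{perturbation} of $\xi$ we mean splitting its states and then changing its values. Nonconvexity survives small perturbations, because it is witnessed by strict inequalities among three values of $V$.

\begin{lem}\label{lem:neutral}
An exponential type is wealth-neutral for every $\xi$. For any other type, every two-valued $\xi$ has arbitrarily small perturbations, with at most four values, for which the type is wealth-neutral on no interval.
\end{lem}
\begin{proof}
For an exponential type, adding a constant to all outcomes transforms $W$ by an increasing affine map. This gives the first claim.

For the second, we may assume that the type is wealth-neutral on some interval for $\xi$ itself, since otherwise no perturbation is needed. Shrink the interval so that it omits $0$, and parametrize it by the spread $s=|d|(\xi_1-\xi_2)$. There is then a continuous function $\gamma$ such that, for every $m\in\R$,
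$$h_1(m+\gamma(s)+s)+h_2(m+\gamma(s))$$
is independent of $s$ on an open interval.

Convolve in $m$ with a smooth, compactly supported probability density. The same identity holds for the resulting smooth functions $\tilde h_k$, whose derivatives are positive. By the implicit function theorem, $\gamma$ is smooth. Differentiating in $s$ gives $-1<\gamma'<0$ and
$$\tilde h_1'(z+s)=\kappa(s)\,\tilde h_2'(z)\quad\text{for all }z\in\R,\qquad \kappa=-\frac{\gamma'}{1+\gamma'}.$$
Taking the logarithmic derivative in $s$ shows that $\tilde h_1''/\tilde h_1'$ is the constant $-\lambda=\kappa'/\kappa$. This constant does not depend on the density. So $\tilde h_1$ and $\tilde h_2$ lie in the span of $1$ and $e^{-\lambda z}$, or of $1$ and $z$ if $\lambda=0$. Shrinking the support of the density, we find that $v=h_1+h_2$ lies in this span too.

Since the type is not exponential, $\pi^+(Q)\ne\pi^-(Q)$ for some $Q$. Split the states so that $Q$ and $1-Q$ are cumulative probabilities, and separate the values slightly, preserving their order. For either sign of $d$, we now have $\omega_k^+\ne\omega_k^-$ in some state. As both sets of weights sum to one, there are at least two such states.

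The function $v$ is smooth with $v'(0)>0$. Thus $V(\cdot,d)$ has kinks exactly at the points $-d\xi_k$ belonging to these states. Their diameter is proportional to $|d|$. Hence $V(\cdot,d)$ and $V(\cdot,d')$ are not translates for distinct $d,d'$ of the same sign.
\end{proof}

\begin{thm}\label{thm:one}
Let $N\ge2$. If one player is neither exponential nor cautious, then, whatever the types of the others, some market has no equilibrium. Its risk $\xi$ needs at most four values.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:jump}, it suffices to find a jump. If (C1) holds and (C2) fails, use Lemma~\ref{lem:cautious}(c). Otherwise Lemma~\ref{lem:cautious}(b) makes the player nonconvex for some two-valued $\xi$. By Lemma~\ref{lem:neutral}, a small perturbation leaves her nonconvex and wealth-neutral on no interval. By Proposition~\ref{prop:rigid}, she has a jump.
\end{proof}

\begin{thm}\label{thm:main}
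Fix the types of $N\ge3$ players. Every market has an equilibrium if and only if all players are exponential or all players are cautious. Otherwise, there is a market without equilibrium in which $\xi$ has at most four values.
\end{thm}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:exist}, \ref{lem:cautious}(a) and \ref{lem:neutral}.

Suppose that neither alternative holds. By Theorem~\ref{thm:one}, we may assume that each player is exponential or cautious. After relabelling, player 1 is then exponential but not cautious, and player 2 is not exponential. An exponential type satisfying (C1) also satisfies (C2). So, by Lemma~\ref{lem:cautious}(b), player 1 is nonconvex for some two-valued $\xi$. By Lemma~\ref{lem:neutral}, a small perturbation keeps her nonconvex and ensures that player 2 is not wealth-neutral. Theorem~\ref{thm:two} applies.
\end{proof}

\begin{cor}\label{cor:common}
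Let $N\ge2$ players share one type. Every market has an equilibrium if and only if the type is exponential or cautious. Without probability weighting, this means that $v$ is concave or $v(z)=C(e^{\lambda z}-1)$ with $C,\lambda>0$. For $N\ge3$, the criterion is unchanged if we admit only markets with $y_i\in\operatorname{int}\mathcal X_i$ for all $i$.
\end{cor}
\begin{proof}
Sufficiency is as above, and necessity is Theorem~\ref{thm:one}. For the last claim, take the risk $\xi$ of a market without equilibrium. By Lemma~\ref{lem:exist}, the type is neither convex nor wealth-neutral for this $\xi$. Now apply Theorem~\ref{thm:two}.
\end{proof}

\section{How an Electricity Market Loses Its Equilibria}

In the application of \cite{KLB}, user $i$ has demand $y_i$, buys $x_i$ in advance at tariff $p_i$, and settles the difference at the spot price $\xi$. The classification decides the standard specifications.

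\medskip\noindent\textbf{Case 1} (S-shaped values). A value function that is strictly convex on some interval of losses and concave on gains is not exponential and violates (C1). Theorem~\ref{thm:one} applies, whatever the weights and however strong the loss aversion.

\medskip\noindent\textbf{Case 2} (inverse-S weights). The functions $w(q)=q^\gamma/(q^\gamma+(1-q)^\gamma)^{1/\gamma}$ of \cite{TK}, with $\gamma=0.61$ or $0.69$, satisfy
$$w(q)+w(1-q)=(q^\gamma+(1-q)^\gamma)^{1-1/\gamma}<1,\qquad 0<q<1.$$
If $\pi^+=\pi^-=w$, every concave $v$ gives a cautious type, so such users always have an equilibrium. If losses are instead accumulated from the worst outcome, as in \cite{TK}, then $\pi^-$ violates (C3) and differs from $\pi^+$. Theorem~\ref{thm:one} then applies to every value function, including the linear one.

\medskip\noindent\textbf{Case 3} (mixed populations). Suppose that nobody weights probabilities. Users with the concave function of \cite{KLB}, logarithmic on gains and linear on losses, always have an equilibrium among themselves. So do users with $v(z)=e^z-1$. Any population of three or more that contains both kinds has a market without one.

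\medskip
The general constructions use limits, but nonexistence also occurs at moderate parameters.

\begin{exmp}
Let $N=2$, $a_1=a_2=2$ and $b_1=b_2=45$, and let $\xi$ equal $28$ or $52$ with equal probabilities. User 1 has $y_1=1$, $\mathcal X_1=[0,1]$ and $p_1=30$. She does not weight probabilities, and values losses by a positive multiple of $-\sqrt{-z}$. User 2 is rational, with $y_2=10$, $\mathcal X_2=[0,20]$ and $p_2=33$. This market has no equilibrium.
\end{exmp}
\begin{proof}
The expected outcome of user 2 has derivative $7-S$, and $S=7$ is always feasible for her. So $S=7$ in equilibrium. Let $r_0=1-x_1$ be user 1's uncovered demand in a proposed equilibrium. If she moves to $r\in[0,1]$, her loss is
$$\Lambda_\xi(r)=\tfrac12(7+r_0-r)^2-15+r(\xi-30)\ge1.$$
She therefore minimizes $G=\sqrt{\Lambda_{28}}+\sqrt{\Lambda_{52}}$.

If $r_0=0$, then $G(1)=6<2\sqrt{9.5}=G(0)$. If $r_0=1$, then
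$$G(0)=2\sqrt{17}<8.3<\sqrt{7.5}+\sqrt{31.5}=G(1).$$
If $0<r_0<1$, the second derivative of $\sqrt{\Lambda_\xi}$ at $r_0$ has the sign of $2\Lambda_\xi-(\Lambda_\xi')^2$. This is at most $19-81$ for $\xi=28$ and at most $63-225$ for $\xi=52$. Hence $G''(r_0)<0$, and $r_0$ is not a minimizer.
\end{proof}

Buying everything in advance leaves user 1 with a small sure loss, which she prefers to gamble away. Once user 2 has made up the shortfall, user 1 is further from her reference point, where the gamble no longer attracts her.

\section{Conclusion}

For the quadratic aggregative game of \cite{KLB} with three or more players, we determined which PT populations have a pure equilibrium in every market. They are the exponential populations, which retain a potential, and the cautious ones, which retain concavity. Theorem~\ref{thm:one} and Corollary~\ref{cor:common} also cover two players. The only population left unclassified is a pair in which one player is exponential but not cautious and the other is cautious but not exponential. Our counterexamples use player-specific prices and penalties, and we have not determined whether a uniform tariff enlarges the two classes.

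\end{document}
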